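\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\let\hat\widehat
\let\tilde\widetilde
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\K{\mathbb{K}}
\newcommand\bB{\mathbb{B}}
\newcommand\cR{\mathcal{R}}
\newcommand\cP{\mathcal{P}}
\newcommand\cL{\mathcal{L}}
\newcommand\norm[1]{\|#1\|}
\title{Generalized Ridge Estimation Beyond the Hessian Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known Hausdorff bounds for the ridge of a generalized density require bounded weights
and have the rate at which the Hessian can be estimated.
We construct an estimator that averages a linearized projected gradient along candidate
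pieces of the ridge, and we prove an oracle inequality for it under a moment of any order $q>1$.
Its rate is never slower than the Hessian rate. It is faster by a power of $n$ whenever the ridge
has more than the $s-2$ derivatives that it inherits from a generalized density of smoothness $s$,
and the smoothness of the ridge need not be known.
A lower bound, which matches including the logarithm, shows that the new rate is minimax for
filaments, and for all ridges of dimension at most seven, in every ambient dimension.
The gain also holds for ordinary densities.
Finally, we show that no estimator adapts to the smoothness of both the ridge and the density.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, in which the location
$X\in\R^d$ has density $p$ and the mark $Y$ is a real weight, such as the mass of a galaxy.
Chen, Genovese and Wasserman \cite{CGW14} call
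$$
f(x)=\E(Y\mid X=x)\,p(x)
$$
the \emph{generalized density function (GDF)}. Ordinary densities are the case $Y\equiv1$.

Fix $1\le k\le d-1$ and a compact region of interest $\K\subset\R^d$.
Write $\lambda_1(x)\ge\cdots\ge\lambda_d(x)$ for the eigenvalues of the Hessian
$H(x)=\nabla\nabla f(x)$ and $v_1(x),\ldots,v_d(x)$ for orthonormal eigenvectors.
Put $U=[v_1,\ldots,v_k]$, $V=[v_{k+1},\ldots,v_d]$ and $\Pi=VV^T$.
The \emph{projected gradient} and the $k$-dimensional \emph{ridge} \cite{Eberly,GPVW} are
\begin{equation}
G(x)=\Pi(x)\nabla f(x),\qquad \cR=\{x\in\K: G(x)=0,\ \lambda_{k+1}(x)<0\}.
\end{equation}

For $k=1$ and bounded marks, Theorem 4 of \cite{CGW14} bounds the Hausdorff distance between $\cR$
and the ridge of a weighted kernel estimator by $O(h^2)+O_P(\sqrt{\log n/(nh^{d+4})})$.
The best bandwidth gives $(\log n/n)^{2/(d+8)}$. This is the case $s=4$ of the \emph{Hessian rate}
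\begin{equation}
(\log n/n)^{(s-2)/(2s+d)},
\label{eq:hess}
\end{equation}
at which the second derivatives of a function with $s$ derivatives can be estimated uniformly.
The argument comes from \cite{GPVW}.
Later work has added limit laws and confidence sets \cite{CGW15,QP16,Qiao21} and convergent
algorithms \cite{QP25,Qiao26}. The Hausdorff rates in these papers are again governed by the Hessian.
Faster rates have been found where the gradient vanishes \cite{Qiao23}.
To our knowledge, the effect of the smoothness of the ridge itself on the rate has not been determined.

We improve the ridge theorem of \cite{CGW14} in two respects.
\begin{itemize}
\item[1.] The marks need only a moment of order $q\in(1,2]$. Finite variance gives the same rates as bounded marks.
\item[2.] The Hessian rate is replaced by an oracle inequality (Theorem \ref{thm:oracle}) that
assumes no extra smoothness of the ridge but profits from any that is present.
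\end{itemize}
The ridge always has $s-2$ derivatives. Suppose it has $\gamma\ge s-2$, and put $q'=q/(q-1)$.
For $k\le7$, and for every $k$ if $\gamma\le2(s-2)$, we show that the minimax rate is
\begin{equation}
\boxed{\left(\frac{\log n}{n}\right)^{1/\kappa},\qquad
\kappa=\kappa(s,\gamma,q)=\frac{q's+d-k}{s-2}+\frac{k}{\gamma}.}
\label{eq:rate}
\end{equation}
When $q=2$, this equals \eqref{eq:hess} at $\gamma=s-2$ and is polynomially faster for every larger $\gamma$.
For instance, if $f$ has three derivatives, as assumed in \cite{CGW14}, then bounded curvature of the ridge
raises the exponent from $1/(d+6)$ to $1/(d+6-k/2)$.

Several ingredients are borrowed.
Integration over a submanifold is known to remove its dimension from a nonparametric rate; see Newey \cite{Newey}
and Chen and Gao \cite{ChenGao}, who obtain minimax rates for such integrals using, among other devices, split-sample debiasing.
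One-step corrections with sample splitting are classical \cite{Bickel}.
Polynomial patches are used for manifold estimation in \cite{AL}, and thin strips for filament detection in \cite{ADH}.
Truncation, and lower bounds built from rare large values, are standard for heavy tails \cite{BCL}.
We choose the scale by Lepski's method \cite{Lepski}.
The new steps are to show that finitely many integrals of $G$ over a patch locate the ridge pointwise,
and to construct perturbations that are rough enough to be undetectable but move the ridge smoothly.

\section{Methods}

\subsection{Linearized Projected Gradient}

The method takes as inputs $s\ge3$, $q\in(1,2]$, an eigenvalue bound $\beta>0$, an integer degree $m\ge s-2$,
and positive constants $A_1,\ldots,A_4,\ell_{\max}$.
We write $|\cdot|$ for Euclidean and operator norms. Set $\rho_n=\log n/n$ and
\begin{equation}
h_0=\rho_n^{1/(q's+d)},\quad
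h(\ell)=\left(\frac{\rho_n}{\ell^k}\right)^{1/(q's+d-k)},\quad
\epsilon_0=h_0^{s-2},\quad
\epsilon(\ell)=h(\ell)^{s-2}+\epsilon_0^2 .
\end{equation}
Thus $h(h_0)=h_0$, and $\epsilon_0$ is the rate \eqref{eq:hess} when $q=2$.
The idea is that averaging over a length $\ell>h_0$ along the ridge lets us afford the smaller bandwidth $h(\ell)$.

Let $K$ be a $C^\infty$ kernel supported in the unit ball, with integral one and vanishing moments of
orders $1,\ldots,\lfloor s\rfloor$. For a set of indices $I$, define
\begin{equation}
\hat f_{I,h}(x)=\frac{1}{|I|h^d}\sum_{i\in I}Y_i\,1\{|Y_i|\le h^{-s/(q-1)}\}\,K\left(\frac{x-X_i}{h}\right).
\end{equation}
Split the sample into halves $I_1,I_2$.
The \emph{pilot} is $\tilde f=\hat f_{I_1,h_0}$, and a tilde marks every quantity computed from it.
It gives the search region
$$
\tilde S=\{x\in\K:\ \tilde\lambda_{k+1}(x)\le-\beta/2,\ \ \tilde\lambda_k(x)-\tilde\lambda_{k+1}(x)\ge\beta/2,\ \
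|\tilde G(x)|\le A_1\epsilon_0\}.
$$
Where $\lambda_k>\lambda_{k+1}$, the projector $\Pi$ is a smooth function of the matrix $H$, with derivative
\begin{equation}
D\Pi(H)[E]=\sum_{i\le k<j}\frac{v_j^TEv_i}{\lambda_j-\lambda_i}\,(v_jv_i^T+v_iv_j^T).
\label{eq:DPi}
\end{equation}
With $\hat f_\ell=\hat f_{I_2,h(\ell)}$, the \emph{linearized projected gradient} is
\begin{equation}
\boxed{\hat G_\ell(x)=\tilde\Pi(x)\nabla\hat f_\ell(x)
+D\Pi(\tilde H(x))[\nabla\nabla\hat f_\ell(x)]\,\nabla\tilde f(x).}
\label{eq:Ghat}
\end{equation}
We set $\hat G_\ell=0$ where $\tilde\lambda_k-\tilde\lambda_{k+1}<\beta/2$.
The field $\hat G_\ell$ is noisier than $\tilde G$. However, it has less bias and is linear in $\hat f_\ell$,
so its noise can be averaged out.

\subsection{Averaging Along Patches}

Let $\bB$ be the closed unit ball of $\R^k$.
A \emph{patch of size $\ell$} is a polynomial map $c:\bB\to\R^d$ of degree at most $m$,
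with coefficients in $n^{-1}\mathbb{Z}^d$, such that
$$
\tfrac12\ell\,|u-u'|\le|c(u)-c(u')|\le A_2\ell\,|u-u'|\qquad\text{for all }u,u'\in\bB .
$$
We \emph{accept} the patch if $c(0)\in\tilde S$ and, with $\alpha$ ranging over multi-indices,
\begin{equation}
\boxed{\max_{|\alpha|\le m^2}\left|\int_{\bB}u^\alpha\,\hat G_\ell(c(u))\,du\right|\le A_3\,\epsilon(\ell).}
\label{eq:test}
\end{equation}
Let $\hat\cR(\ell)$ be the set of centers $c(0)$ of the accepted patches of size $\ell$.

Write $A\oplus r=\{x:d(x,A)\le r\}$, and let $d_H$ be the Hausdorff distance, taken to be infinite if either set is empty.
Let $\cL$ be the set of scales $2^jh_0\le\ell_{\max}$, $j=0,1,\ldots$.
Our estimator is $\hat\cR_n=\hat\cR(\hat\ell)$, where
\begin{equation}
\hat\ell=\max\left\{\ell\in\cL:\ d_H\big(\hat\cR(\ell),\hat\cR(\ell')\big)\le A_4\,\epsilon(\ell')
\text{ for all }\ell'\in\cL\text{ with }\ell'<\ell\right\}.
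\label{eq:lepski}
\end{equation}

\section{Statistical Analysis}

The norm $\norm{g}_{C^s}$ is the largest of the sup norms of the derivatives of $g$ of orders
$0,\ldots,\lfloor s\rfloor$, all assumed continuous, and, if $s$ is not an integer, the H\"older constants
of order $s-\lfloor s\rfloor$ of the top derivatives.
Fix positive constants $L,\beta,\delta,G_*$.

\textbf{General Assumptions.}
\begin{itemize}
\item[(A1)] $\E(|Y|^q\mid X=x)\,p(x)\le L$ for almost every $x$, where $1<q\le2$.
\item[(A2)] $\norm{f}_{C^s}\le L$, where $s\ge3$.
\item[(R1)] $\cR$ is nonempty, $\cR\oplus\delta\subset\K$, and on $\cR\oplus\delta$,
$$
\lambda_{k+1}\le-\beta,\qquad \lambda_k-\lambda_{k+1}\ge\beta,\qquad
|(\mathbf I_d-\Pi)\nabla f|\,\max_{|w|=1}|\partial_wH|\le\beta^2/2 .
$$
\item[(R2)] $\{x\in\K:|G(x)|\le G_*,\ \lambda_{k+1}(x)\le-\beta/4,\ \lambda_k(x)-\lambda_{k+1}(x)\ge\beta/4\}
\subset\cR\oplus(\delta/2)$.
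\end{itemize}
Bounded marks with a bounded density satisfy (A1) with $q=2$.
The inequalities in (R1) follow from the eigengap and path smoothness conditions of \cite{GPVW},
on which the proof in \cite{CGW14} rests.
Condition (R2) is a version of (R2) in \cite{CGW14}. For a fixed $f$, compactness shows that the radius
$\delta$ used there can be halved by decreasing $G_*$.
We do not assume that $f$ is a Morse function or that its third derivatives are consistently estimated.

\subsection{Ridge Recovery}

By Lemma \ref{lem:geom} in the appendix, there is a constant $r_1>0$ such that near each $x\in\cR$ the ridge is a graph
$\{x+U(x)t+V(x)\varphi_x(t):|t|\le r_1\}$, with $\norm{\varphi_x}_{C^{s-2}}$ bounded uniformly in $x$.
We measure the roughness of the ridge at scale $r\le r_1$ by
\begin{equation}
b(r)=\sup_{x\in\cR}\ \min_{\deg\pi\le m}\ \max_{|t|\le r}|\varphi_x(t)-\pi(t)|,
\end{equation}
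where $\pi$ ranges over polynomial maps from $\R^k$ to $\R^{d-k}$.
Taylor's theorem gives $b(r)\le Cr^{s-2}$ in all cases.

\begin{thm}
\label{thm:oracle}
There are constants $A_1,\ldots,A_4,\ell_{\max},C,n_0$, depending only on
$d,k,s,q,m,L,\beta,\delta,G_*,\K$ and the kernel, with the following property.
Under (A1-2) and (R1-2), for $n\ge n_0$, with probability at least $1-n^{-2}$,
$$
d_H(\hat\cR_n,\cR)\le C\inf_{0<r\le r_1}\left\{b(r)+\left(\frac{\log n}{n\,r^k}\right)^{\frac{s-2}{q's+d-k}}\right\}
+C\epsilon_0^2 .
$$
\end{thm}

The full proof is in Appendix \ref{app:upper}.

{\sc Proof Outline.}
Given the pilot, each integral in \eqref{eq:test} is a sample mean that uses the data in a tube of volume
about $\ell^kh(\ell)^{d-k}$. It therefore estimates the corresponding integral of $G$ to within $C\epsilon(\ell)$.
In particular, patches that follow the ridge are accepted.
Conversely, let $w(u)$ be the displacement of an accepted patch from the ridge.
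By (R1), $G$ points back toward the ridge, so $\int|w|^2\le-C\int\langle G\circ c,w\rangle$.
Up to the roughness of the ridge, $w$ is a polynomial of degree at most $m^2$.
Hence \eqref{eq:test} controls the right side, and this forces $w(0)$ to be small. $\Box$

The choice $r=h_0$ gives the bound $C\epsilon_0$, so the Hessian rate is always attained under finite variance.
The term $\epsilon_0^2$ can be dropped if $2k\le q's+d$.
Since $q's\ge6$ and $d\ge k+1$, this is true whenever $k\le7$.

\begin{cor}
\label{cor:rate}
Let $s-2\le\gamma\le m$. In addition to (A1-2) and (R1-2), assume that
\begin{itemize}
\item[(R3)] for each $x\in\cR$ there is a map $\Gamma:\{t\in\R^k:|t|<1/L\}\to\cR$ with $\Gamma(0)=x$,
$\norm{\Gamma-x}_{C^\gamma}\le L$ and $|\Gamma(t)-\Gamma(t')|\ge|t-t'|$.
\end{itemize}
Then for large $n$, with probability at least $1-n^{-2}$, $d_H(\hat\cR_n,\cR)\le C(\rho_n^{1/\kappa}+\epsilon_0^2)$.
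The bound is of order $\rho_n^{1/\kappa}$ provided that
\begin{equation}
2k\left(1-\frac{s-2}{\gamma}\right)\le q's+d .
\label{eq:range}
\end{equation}
\end{cor}

Condition (R3) says that $\cR$ is a $C^\gamma$ manifold with bounded charts. The estimator does not use $\gamma$.
Inequality \eqref{eq:range} holds if $k\le7$, and it holds for every $k$ if $\gamma\le2(s-2)$.

\subsection{Lower Bounds}

For $\gamma\ge s-2$, let $\cP(s,\gamma,q)$ be the set of laws of $(X,Y)$ that satisfy (A1-2) and (R1-3).
Our lower bounds perturb a fixed smooth density.
Call a compactly supported $C^\infty$ probability density $f_0$ a \emph{base density} if it is positive on $\K$,
its ridge $\cR_0$ is a compact subset of the interior of $\K$, the three inequalities of (R1) are strict on $\cR_0$, and
\begin{itemize}
\item[(N)] there are $x_0\in\cR_0$ and a vector $\nu$ normal to $\cR_0$ at $x_0$ with
$D\Pi(\nabla\nabla f_0(x_0))[\nu\nu^T]\,\nabla f_0(x_0)\ne0$.
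\end{itemize}
Section \ref{sec:app} gives a base density for every $d$ and $k$, and shows that (N) is automatic for filaments of Morse functions.
In the next two theorems we fix a base density. We take $\delta$ sufficiently small, then $G_*$ sufficiently small
and $L$ sufficiently large, none of them depending on $n$. The infima are over all estimators.

\begin{thm}
\label{thm:lower}
Let $s\ge3$, $\gamma\ge s-2$ and $1<q\le2$. There is $c>0$ such that
$$
\liminf_{n\to\infty}\ \inf_{\hat\cR}\ \sup_{P\in\cP(s,\gamma,q)}
P^n\left(d_H(\hat\cR,\cR)\ge c\,\rho_n^{1/\kappa}\right)\ge\frac12 .
$$
The supremum may be restricted to positive marks and, when $q=2$, to $Y\equiv1$.
\end{thm}

{\sc Proof Outline.}
Let $\zeta$ be a coordinate that vanishes on $\cR_0$.
We add a small multiple of $\zeta^2$ to $f_0$ in a tube of length $\ell$ and width $h\le\ell$.
This rotates the eigenvectors of the Hessian, and by (N) it moves the ridge, by an amount of order $h^{s-2}$.
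The new ridge stays in the core of the tube and never meets the sharp cutoff at width $h$.
It therefore varies only at scale $\ell$, and (R3) holds if $h^{s-2}=\ell^\gamma$.
The location of the tube cannot be detected when $h^{q's+d-k}\ell^k$ is a small multiple of $\rho_n$.
Appendix \ref{app:lower} has the details. $\Box$

Hence \eqref{eq:rate} is the minimax rate under \eqref{eq:range}, and not knowing $\gamma$ costs nothing.
Our estimator does use $s$ and $q$. The next theorem, proved in Appendix \ref{app:adapt}, shows that this cannot be avoided.

\begin{thm}
\label{thm:adapt}
Let $3\le s\le s'\le\gamma+2$, $\gamma\le\gamma'$ and $1<q\le2$. There is $c>0$ such that, for large $n$,
$$
\inf_{\hat\cR}\ \sup_{P\in\cP(s',\gamma,2)\,\cup\,\cP(s,\gamma',q)}
P^n\left(d_H(\hat\cR,\cR)\ge c\,n^{-1/\kappa(s,\gamma,q)}\right)\ge\frac14 .
$$
\end{thm}

Suppose that $k\le7$, that $\gamma'>\gamma$, and that $s'>s$ or $q<2$.
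Then this bound is polynomially slower than the minimax rate of \emph{each} of the two classes.
Failures of adaptation of a similar kind occur in density estimation under contamination \cite{LiuGao}
and in testing for heteroskedasticity \cite{KK}.

\section{Applications}
\label{sec:app}

\textbf{Filaments and walls.}
The table lists the minimax exponent $1/\kappa$ for marks with finite variance.
The column $\gamma=s-2$ is the Hessian rate. The last column is the Hessian rate in dimension $d-k$.
\begin{center}
\begin{tabular}{lcccccc}
\hline
 & $d$ & $k$ & $s$ & $\gamma=s-2$ & $\gamma=2(s-2)$ & $\gamma\to\infty$\\
\hline
Filament in a slice & 2 & 1 & 3 & $1/8$ & $2/15$ & $1/7$\\
Filament in a slice & 2 & 1 & 4 & $1/5$ & $4/19$ & $2/9$\\
Filament in space & 3 & 1 & 3 & $1/9$ & $2/17$ & $1/8$\\
Wall in space & 3 & 2 & 3 & $1/9$ & $1/8$ & $1/7$\\
Hypersurface & 8 & 7 & 3 & $1/14$ & $2/21$ & $1/7$\\
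\hline
\end{tabular}
\end{center}

\textbf{A tilted sphere.}
Write $x=(x',x'')\in\R^{k+1}\times\R^{d-k-1}$ and $r=|x'|$, and let $\K=\{(r-1)^2+|x''|^2\le1/16\}$.
For small $c_*,\vartheta>0$, let $f_0$ be a smooth compactly supported density that equals
$$
c_*\left(1-\tfrac12(r-1)^2-\tfrac12|x''|^2+\vartheta x_1\right)
$$
near $\K$. Its Hessian has the eigenvalue $-c_*$ in the radial and $x''$ directions,
and the eigenvalue $c_*(1-r)/r\ge-c_*/5$ in the other $k$ directions.
So $\cR_0=\{x''=0,\ r=1+\vartheta x_1/r\}$.
Since $|(\mathbf I_d-\Pi)\nabla f_0|\le c_*\vartheta$, the inequalities of (R1) are strict with $\beta=c_*/2$ when $\vartheta$ is small.
At $x_0=e_2$ the vector $\nu=e_2-\vartheta e_1$ is normal to $\cR_0$, and by \eqref{eq:DPi} the vector in (N) is $\vartheta^2e_2$.
Thus $f_0$ is a base density.

\textbf{Morse filaments.}
Let $k=1$ and let $f_0$ be a Morse function on $\K$, as in \cite{CGW14}.
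Then (N) follows from the other requirements on a base density.
Indeed, at a ridge point with $\nabla f_0\ne0$ the gradient is parallel to $v_1$, and the vector in (N) is
$(\nu^T\nabla f_0)\sum_{j>1}v_j(v_j^T\nu)/(\lambda_j-\lambda_1)$.
The sum is nonzero for every nonzero normal $\nu$, because $\cR_0$ is a graph over $v_1$ and so $v_1$ is not normal.
If (N) fails, then $v_1=\pm\nabla f_0/|\nabla f_0|$ is the unit tangent at all such points.
Its derivative along the curve is $\pm(\mathbf I_d-v_1v_1^T)\nabla\nabla f_0\,v_1/|\nabla f_0|=0$.
The curvature then vanishes off a finite set, and hence everywhere. This is impossible for a closed curve.

\section{Conclusion}

The minimax rate for the ridge of a generalized density depends on the smoothness of the ridge,
as well as on the smoothness of the function and the tails of the marks.
The Hessian rate corresponds to the roughest possible ridge.
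Our bounds match for all filaments, the case considered in \cite{CGW14}, and throughout the range \eqref{eq:range}.
Outside that range, which requires $k\ge8$, they do not match and we do not know the minimax rate.
The estimator examines polynomially many patches, but the polynomial has high degree and the thresholds
depend on the constants of the class. A practical version remains to be designed.

\appendix

\section{Proof for Theorem \ref{thm:oracle} and Corollary \ref{cor:rate}}
\label{app:upper}

Constants depend only on the quantities listed in Theorem \ref{thm:oracle}, and $n$ is large.
We write $B(x,r)$ for a closed ball, $J=(\nabla f,H)$, and $\Phi(g,H)=\Pi(H)g$, so that $G=\Phi(J)$.
On bounded sets where the gap $\lambda_k-\lambda_{k+1}$ is bounded below, $\Phi$ is smooth and each of its derivatives is bounded.
The computation for part (a) below is essentially that of Lemma 3 in \cite{GPVW}.

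\begin{lem}
\label{lem:geom}
Assume (A2) and (R1). There are constants $0<r_1\le r_0\le\min(\delta/2,1)$ such that the following hold
for every $x_0\in\cR\oplus(\delta/2)$, with $U=U(x_0)$ and $V=V(x_0)$.
\begin{itemize}
\item[(a)] On $B(x_0,r_0)$ we have $\norm{G}_{C^{s-2}}\le C$, and $V^TG(x)=0$ if and only if $x\in\cR$.
If $x$ and $x+Vw$ lie in this ball, then
\begin{equation}
\langle G(x+Vw)-G(x),Vw\rangle\le-\tfrac{\beta}{4}|w|^2 .
\label{eq:mono}
\end{equation}
\item[(b)] $d(x_0,\cR)\le C|G(x_0)|$.
\item[(c)] If $x_0\in\cR$ and $|t|\le r_1$, there is exactly one $z=\varphi_{x_0}(t)$ with
$x_0+Ut+Vz\in\cR\cap B(x_0,r_0)$. Moreover, $\varphi_{x_0}(0)=0$ and $\norm{\varphi_{x_0}}_{C^{s-2}}\le C$.
\end{itemize}
\end{lem}

{\sc Proof.}
The ball lies in $\cR\oplus\delta$, where the gap is at least $\beta$. This gives the bound on $G$,
and also $|\Pi(x)-VV^T|\le Cr_0\le1/2$ for small $r_0$.
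Since $G=\Pi G$, the equation $V^TG=0$ implies $|G|=|(\Pi-VV^T)G|\le|G|/2$, so $G=0$.
By (R1), the zeros of $G$ in the ball are ridge points.

Fix $x$ in the ball and a unit vector $e$ in the range of $\Pi=\Pi(x)$.
Let $\Pi^\perp=\mathbf I_d-\Pi$ and let a dot denote $\partial_e$.
Differentiating $\Pi^2=\Pi$ gives $\Pi\dot\Pi\Pi=0$.
Differentiating $H\Pi=\Pi H$ shows that $M=\Pi\dot\Pi\Pi^\perp$ solves $HM-MH=\Pi\dot H\Pi^\perp$.
The spectra of $H$ on the two ranges are separated by $\beta$, so
$$
M=-\int_0^\infty \exp(\tau H)\,\Pi\dot H\Pi^\perp\exp(-\tau H)\,d\tau,\qquad |M|\le|\dot H|/\beta .
$$
By (R1),
$$
e^T\dot G=e^THe+e^TM\,\Pi^\perp\nabla f\le-\beta+\beta/2=-\beta/2 .
$$
Each unit vector in the range of $V$ is within $Cr_0$ of such an $e$, and $|DG|\le C$.
For small $r_0$ we obtain $w^TV^TDG(x)Vw\le-\beta|w|^2/4$. Integrating along a segment proves \eqref{eq:mono}.

Now let $x\in B(x_0,r_0/2)$ satisfy $|G(x)|<\beta r_0/8$.
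By \eqref{eq:mono}, $\langle V^TG(x+Vw),w\rangle<0$ when $|w|=r_0/2$.
Brouwer's theorem gives a zero $w$ of $V^TG(x+Vw)$ inside this sphere.
By \eqref{eq:mono} again, $|w|\le4|G(x)|/\beta$, and no other zero has $x+Vw\in B(x_0,r_0)$.
Taking $x=x_0$ proves (b), since (b) is trivial if $|G(x_0)|\ge\beta r_0/8$.
For (c), take $x=x_0+Ut$, where $|G(x)|\le C|t|$, and choose $r_1$ small.
The bound on $\varphi_{x_0}$ follows from the implicit function theorem, because $|(V^TDG\,V)^{-1}|\le4/\beta$. $\Box$

\begin{lem}
\label{lem:conc}
Assume (A1-2). Let $h_0\le\ell\le1$ and $h=h(\ell)$.
Let $\hat J$ consist of the gradient and Hessian of $\hat f_{I,h}$, where $I$ is $I_1$ or $I_2$.
Let $c$ be a fixed patch of size $\ell$; if $\ell=h_0$, it may also be a constant map.
Let $W(u)$, $u\in\bB$, be a fixed measurable family of linear functionals of norm at most one.
Then for every $A\ge1$, with probability at least $1-2n^{-A}$,
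$$
\left|\int_{\bB}W(u)\big[\hat J(c(u))-J(c(u))\big]\,du\right|\le CA\,h^{s-2}.
$$
\end{lem}

{\sc Proof.}
Put $T=h^{-s/(q-1)}$, $K_h=h^{-d}K(\cdot/h)$ and
$$
\phi(y)=\int_{\bB}W(u)\big[(\nabla K_h,\nabla\nabla K_h)(c(u)-y)\big]\,du .
$$
Then $\int W[\hat J\circ c]$ is the mean of $Z_i=Y_i1\{|Y_i|\le T\}\phi(X_i)$ over $i\in I$.
For a patch, the set $\{u:|c(u)-y|\le h\}$ has diameter at most $4h/\ell$, so its measure is at most $C(h/\ell)^k$.
For a constant map this bound on the measure is trivial, because $h=\ell$.
Since $h^{q's+d-k}\ell^k=\rho_n$,
$$
\norm{\phi}_1\le Ch^{-2},\qquad \norm{\phi}_\infty\le Ch^{-d-2}(h/\ell)^k=Ch^{q's-2}/\rho_n .
$$
By (A2) and the vanishing moments of $K$, $\E[Y\phi(X)]=\int f\phi$ differs from $\int W[J\circ c]$ by at most $Ch^{s-2}$.
By (A1), truncation changes the mean by at most $LT^{1-q}\norm{\phi}_1\le Ch^{s-2}$.
Using $q'-1/(q-1)=1$, we also have
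$$
|Z_i|\le T\norm{\phi}_\infty\le\frac{Ch^{s-2}}{\rho_n},\qquad
\E Z_i^2\le T\norm{\phi}_\infty\cdot LT^{1-q}\norm{\phi}_1\le\frac{Ch^{2(s-2)}}{\rho_n}.
$$
Bernstein's inequality, with $n\rho_n=\log n$, completes the proof. $\Box$

{\sc Proof of Theorem \ref{thm:oracle}.}
We first control the random errors. We then bound the error of $\hat\cR(\ell)$ at suitable scales,
and finally we analyze the selected scale.

{\bf Step 1: the pilot.}
The maps $\tilde J$ and $J$ are Lipschitz with constants bounded by a power of $n$.
Apply Lemma \ref{lem:conc} to the constant maps in a sufficiently fine net of $\K$ of polynomial size.
With probability at least $1-n^{-2}/2$,
\begin{equation}
\sup_{\K}|\tilde J-J|\le C\epsilon_0 .
\label{eq:pilot}
\end{equation}
From now on we condition on a first half-sample for which \eqref{eq:pilot} holds.
For a large enough $A_1$, we claim that
\begin{equation}
\cR\oplus(\sqrt d/n)\subset\tilde S\subset\cR\oplus C\epsilon_0 .
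\label{eq:S}
\end{equation}
The first inclusion follows from (R1), Weyl's inequality, the Lipschitz property of $\Phi$, and $1/n\le\epsilon_0$.
For the second, let $x\in\tilde S$. The same tools give $\lambda_{k+1}(x)\le-\beta/4$, a gap of at least $\beta/4$,
and $|G(x)|\le C\epsilon_0\le G_*$. Now apply (R2) and Lemma \ref{lem:geom}(b).

{\bf Step 2: patches that follow the ridge.}
Let $x\in\cR$ and $h_0\le\ell\le r_1$.
Subtracting its constant term from a best approximation gives a polynomial $\pi$ of degree at most $m$ with $\pi(0)=0$ and
$|\varphi_x-\pi|\le2b(\ell)$ on $\{|t|\le\ell\}$.
Both $|\varphi_x|$ and $b(\ell)$ are at most $C\ell$ there.
By equivalence of norms on polynomials, $u\mapsto\pi(\ell u)$ is $C\ell$-Lipschitz on $\bB$.
Hence
$$
u\longmapsto x+\ell\,U(x)u+V(x)\pi(\ell u)
$$
multiplies distances by a factor between $\ell$ and $C\ell$.
Rounding its coefficients changes it by $O(1/n)$ in $C^1$.
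For a large enough $A_2$, the result is a patch $c_x$ of size $\ell$ with
\begin{equation}
|c_x(0)-x|\le\sqrt d/n,\qquad \sup_{u\in\bB}d(c_x(u),\cR)\le2b(\ell)+C/n .
\label{eq:cx}
\end{equation}

{\bf Step 3: the test statistics.}
By \eqref{eq:S} and $\epsilon_0\le h_0\le\ell$, there is $C_1\ge1$ such that each patch of size $\ell$
centered in $\tilde S$ lies in $B(x_0,C_1\ell)$ for some $x_0\in\cR$.
Set $\ell_{\max}=r_1/C_1$. For $\ell\in\cL$, all these patches then lie in $\cR\oplus\delta$.

Let $\hat J_\ell$ consist of the gradient and Hessian of $\hat f_\ell$.
By \eqref{eq:DPi}, $D\Pi(\tilde H)[\tilde H]=0$. So on $\cR\oplus\delta$, definition \eqref{eq:Ghat} reads
$\hat G_\ell=\Phi(\tilde J)+D\Phi(\tilde J)[\hat J_\ell-\tilde J]$.
Expanding $\Phi(J)$ about $\tilde J$ and using \eqref{eq:pilot}, we find that uniformly on this set
$$
\hat G_\ell-G=D\Phi(\tilde J)[\hat J_\ell-J]+O(\epsilon_0^2).
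$$
The operator $D\Phi(\tilde J)$ is bounded and is fixed by the conditioning.
Patches centered in $\K$ have bounded coefficients, so there are at most $n^C$ of them.
Apply Lemma \ref{lem:conc} with a large $A$ to every scale, patch, monomial and coordinate.
With conditional probability at least $1-n^{-2}/2$,
\begin{equation}
\max_{|\alpha|\le m^2}\left|\int_{\bB}u^\alpha(\hat G_\ell-G)(c(u))\,du\right|\le C\epsilon(\ell)
\label{eq:unif}
\end{equation}
for all $\ell\in\cL$ and all patches of size $\ell$ centered in $\tilde S$.
The rest of the proof is deterministic on this event.

{\bf Step 4: good scales.}
Call $\ell\in\cL$ \emph{good} if $b(C_1\ell)\le C_2\epsilon(\ell)$.
Since $b(r)\le Cr^{s-2}$, we can fix $C_2$ so that $h_0$ is good.
The function $b$ is nondecreasing and $\epsilon$ is decreasing, so the good scales are those up to some $\ell_*\in\cL$.
We claim that
\begin{equation}
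d_H(\hat\cR(\ell),\cR)\le C_3\,\epsilon(\ell)\qquad\text{for every good }\ell .
\label{eq:good}
\end{equation}
Let $x\in\cR$. By \eqref{eq:cx} and $1/n\le\epsilon(\ell)$, we have $|G\circ c_x|\le C\epsilon(\ell)$.
By \eqref{eq:S} and \eqref{eq:unif}, $c_x$ is accepted once $A_3$ is large enough.
Thus $d(x,\hat\cR(\ell))\le\sqrt d/n$.

Conversely, let $c$ be any accepted patch. Choose $x_0\in\cR$ with $c(\bB)\subset B(x_0,C_1\ell)$, and write
$$
c(u)=x_0+Ut(u)+Vz(u),\qquad U=U(x_0),\quad V=V(x_0).
$$
Here $t$ and $z$ are polynomials of degree at most $m$, and $|t(u)|\le C_1\ell\le r_1$.
Let $\pi$ be a best approximation of $\varphi_{x_0}$ on $\{|t|\le C_1\ell\}$, and put
$$
w=z-\varphi_{x_0}\circ t,\qquad w_0=z-\pi\circ t .
$$
Then $w_0$ is a polynomial of degree at most $m^2$, and $|w-w_0|\le C_2\epsilon(\ell)$.
The point $c(u)-Vw(u)$ is in $\cR\cap B(x_0,r_0)$, so Lemma \ref{lem:geom}(a) gives
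$$
\tfrac\beta4|w(u)|^2\le-\langle G(c(u)),Vw(u)\rangle,\qquad |G(c(u))|\le C|w(u)| .
$$
By \eqref{eq:test} and \eqref{eq:unif}, the moments of $G\circ c$ up to order $m^2$ are at most $C\epsilon(\ell)$.
The coefficients of $w_0$ are at most $C\norm{w_0}_2$, where the norm is that of $L^2(\bB)$. Therefore
\begin{align*}
\tfrac\beta4\norm{w}_2^2
&\le\left|\int_{\bB}\langle G\circ c,Vw_0\rangle\right|+\int_{\bB}|G\circ c|\,|w-w_0|\\
&\le C\epsilon(\ell)\big(\norm{w_0}_2+\norm{w}_2\big)
\le C\epsilon(\ell)\big(\norm{w}_2+\epsilon(\ell)\big).
\end{align*}
It follows that $\norm{w}_2$ and $\norm{w_0}_2$ are at most $C\epsilon(\ell)$.
Since $|w_0(0)|\le C\norm{w_0}_2$, we get $d(c(0),\cR)\le|w(0)|\le C\epsilon(\ell)$. This proves \eqref{eq:good}.

{\bf Step 5: the selected scale.}
Take $A_4=2C_3$. By \eqref{eq:good}, $\ell_*$ belongs to the set in \eqref{eq:lepski}, so $\hat\ell\ge\ell_*$.
Comparison with $\hat\cR(\ell_*)$ gives $d_H(\hat\cR_n,\cR)\le3C_3\epsilon(\ell_*)$.

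Let $0<r\le r_1$. Multiplying the argument of $\epsilon$ by a constant changes its value by a bounded factor.
So if $r\le2C_1\ell_*$, then $\epsilon(\ell_*)\le C\epsilon(r)$.
Otherwise $2\ell_*$ belongs to $\cL$ and is not good, and then
$$
b(r)\ge b(2C_1\ell_*)>C_2\,\epsilon(2\ell_*)\ge\epsilon(\ell_*)/C .
$$
In both cases $\epsilon(\ell_*)\le C(b(r)+\epsilon(r))$. $\Box$

{\sc Proof of Corollary \ref{cor:rate}.}
Fix $x\in\cR$, take $\Gamma$ from (R3), and let $\sigma=U(x)^T(\Gamma-x)$.
On a ball of fixed small radius, $\Gamma$ takes values in $\cR\cap B(x,r_1)$. There we have
$\Gamma=x+U(x)\sigma+V(x)\,\varphi_x\circ\sigma$, and hence
$$
|t-t'|\le|\Gamma(t)-\Gamma(t')|\le C|\sigma(t)-\sigma(t')| .
$$
So $\sigma$ is injective, $|(D\sigma)^{-1}|\le C$, and the image of $\sigma$ contains a ball of fixed radius about $0$.
By the inverse function theorem, $\sigma^{-1}$ has bounded $C^\gamma$ norm on that ball.
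The same is then true of $\varphi_x=V(x)^T(\Gamma\circ\sigma^{-1}-x)$.
Taylor's theorem gives $b(r)\le Cr^\gamma$ for small $r$.
Apply Theorem \ref{thm:oracle} with $r=\rho_n^{1/(\gamma\kappa)}$, for which $r^\gamma=h(r)^{s-2}=\rho_n^{1/\kappa}$.
Finally, $\epsilon_0^2\le\rho_n^{1/\kappa}$ is equivalent to \eqref{eq:range}. $\Box$

\section{Proof for Theorem \ref{thm:lower}}
\label{app:lower}

{\sc Proof.}
We construct perturbations of $f_0$, find their ridges, check the assumptions, and then bound a $\chi^2$ divergence.
Constants may now depend on $f_0$, but not on $n$ or on the parameter $\eta$ below.
A superscript $0$ marks quantities computed from $f_0$.

Take $\delta$ so small that $\cR_0\oplus2\delta\subset\K$ and the inequalities of (R1) are strict for $f_0$ on this set.
On the compact set
\begin{equation}
\{x\in\K:\ \lambda^0_{k+1}(x)\le-\beta/8,\ \ \lambda^0_k(x)-\lambda^0_{k+1}(x)\ge\beta/8,\ \ d(x,\cR_0)\ge\delta/4\},
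\label{eq:far}
\end{equation}
$G^0$ is continuous and has no zero. Take $G_*$ so small that $|G^0|>2G_*$ there.

{\bf Step 1: the perturbations.}
Apply Lemma \ref{lem:geom} to $f_0$ at the point $x_0$ of (N). It gives $U,V,r_0$ and a $C^\infty$ function $\varphi_0$.
Define coordinates $(t,y)$ by
$$
x=x_0+Ut+V(\varphi_0(t)+y)\qquad\text{on}\quad \Omega=\{x\in B(x_0,r_0):|t|\le r\},
$$
where $r$ is a small constant. Then $\cR_0\cap\Omega=\{y=0\}$, and we may assume that this set lies in $B(x_0,r_0/2)$.
The normal vectors at $x_0$ are the gradients of the functions $\zeta=e^Ty$, $e\in\R^{d-k}$.
Choose $e$ so that $\nabla\zeta(x_0)=\nu$. The gradient $\nabla\zeta$ depends only on $t$, and we call it $\nu(t)$.
At the point with coordinates $(t,0)$, put
$$
\Lambda(t)=V^TDG^0\,V,\qquad g(t)=V^TD\Pi(H^0)[\nu(t)\nu(t)^T]\,\nabla f_0 .
$$
The matrix $\Lambda(t)$ has a bounded inverse by \eqref{eq:mono}.
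Since $\nabla f_0(x_0)$ is in the range of $U$, \eqref{eq:DPi} shows that the vector in (N) is in the range of $V$.
Thus $g(0)\ne0$. We decrease $r$ so that $|g|$ is bounded below on $\{|t|\le r\}$.

Let $\eta>0$ be a small constant and let $\Delta=\Delta_n\to0$. Set
$$
a=\eta\Delta,\qquad h=\Delta^{1/(s-2)},\qquad \ell=\Delta^{1/\gamma}.
$$
Then $h\le\ell$, $a\le\eta h$ and $h^{q's+d-k}\ell^k=\Delta^\kappa$.
Choose $4\ell$-separated points $t_1,\ldots,t_N$ in $\{|t|\le r/4\}$ with $N\ge\ell^{-k}/C$.
Let $\psi$ and $\chi$ be nonnegative $C^\infty$ functions supported in the open unit balls of $\R^k$ and $\R^{d-k}$,
with $\psi(0)=1$ and $\chi=1$ on $\{|y|\le1/2\}$. Define
\begin{equation}
\Psi_j(x)=\frac a2\,\psi\left(\frac{t-t_j}{\ell}\right)\zeta^2\,\chi\left(\frac yh\right)
\label{eq:bump}
\end{equation}
on $\Omega$, and $\Psi_j=0$ elsewhere.
These functions are nonnegative. Their supports are disjoint and have volume at most $Ch^{d-k}\ell^k$.
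Since $\zeta^2\chi(y/h)$ is $h^2$ times a fixed smooth function of $y/h$, and $h\le\ell$, we have
$|D^\alpha\Psi_j|\le C_\alpha\,\eta\,h^{s-|\alpha|}$ for every $\alpha$.
For $\omega\in\{-1,0,1\}^N$ let $f_\omega=f_0+\sum_j\omega_j\Psi_j$.
Interpolating between integer orders gives
\begin{equation}
\norm{f_\omega-f_0}_{C^s}\le C\eta,\qquad \norm{f_\omega-f_0}_{C^2}\le Ca .
\label{eq:small}
\end{equation}

{\bf Step 2: the ridge of $f_\omega$.}
Off the supports of the $\Psi_j$, the ridge is unchanged.
By \eqref{eq:small} and $s\ge3$, the projector and $DG$ change by $O(\eta)$ on $\Omega$.
So for small $\eta$, Lemma \ref{lem:geom}(a) holds for $f_\omega$ with the same $V$ and with $\beta/8$ in \eqref{eq:mono}.
In particular, for each $t$ there is at most one ridge point in $\Omega$.
If $|t-t_j|\ge\ell$ for all $j$ with $\omega_j\ne0$, that point is $y=0$.

It remains to find the ridge point when $\omega_j=\pm1$ and $|t-t_j|\le2\ell$. Put
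$$
y=aw,\qquad \tau=(t-t_j)/\ell,\qquad \theta=a/\ell\le\eta,\qquad \mu=e^Tw .
$$
Write $\psi=\psi(\tau)$, $\psi_1=U\nabla\psi(\tau)$, $\psi_2=U\nabla\nabla\psi(\tau)U^T$ and $\nu=\nu(t)$.
Where $|y|<h/2$, the cutoff $\chi$ equals one, and
\begin{align*}
\nabla\Psi_j&=a\left[a\mu\psi\,\nu+\tfrac12a\theta\mu^2\psi_1\right],\\
\nabla\nabla\Psi_j&=a\left[\psi\,\nu\nu^T+a\mu\psi\,\nabla\nabla\zeta
+\theta\mu(\psi_1\nu^T+\nu\psi_1^T)+\tfrac12\theta^2\mu^2\psi_2\right].
\end{align*}
Denote the pair of brackets by $\mathcal J(w,\tau,t,a,\theta)$, and regard its five arguments as independent variables.
It is a fixed smooth function, with no other dependence on $h$, $\ell$ or $j$. Define
$$
F_\pm(w,\tau,t,a,\theta)=\frac1a\,V^T\Phi\Big(J^0\big(x_0+Ut+V(\varphi_0(t)+aw)\big)\pm a\,\mathcal J(w,\tau,t,a,\theta)\Big).
$$
The numerator is smooth and vanishes at $a=0$. So $F_\pm$ extends smoothly to $a=0$, and
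$$
F_\pm(w,\tau,t,0,0)=\Lambda(t)w\pm\psi(\tau)g(t).
$$
Apply the implicit function theorem over the compact set $\{|\tau|\le2,\ |t|\le r\}$.
For $(a,\theta)$ in a fixed neighborhood of zero, the equation $F_\pm=0$ has a smooth solution $w=\Xi_\pm(\tau,t,a,\theta)$.
This solution and each of its derivatives are bounded, and
$$
\Xi_\pm(\tau,t,a,\theta)=\mp\psi(\tau)\Lambda(t)^{-1}g(t)+O(|a|+|\theta|).
$$
For small $\eta$ we have $a|\Xi_\pm|\le C\eta h<h/2$. The solution thus lies where $\chi=1$, and
$$
y=a\,\Xi_\pm\big((t-t_j)/\ell,\ t,\ a,\ a/\ell\big)
$$
is the ridge point over $t$. By uniqueness, this function vanishes for $\ell\le|t-t_j|\le2\ell$.

We conclude that in $\Omega$ the ridge $\cR_\omega$ of $f_\omega$ is the graph of a smooth function $y=\xi_\omega(t)$ with
$|D^\alpha\xi_\omega|\le C_\alpha\,a\,\ell^{-|\alpha|}$. Hence
\begin{equation}
\norm{\xi_\omega}_{C^\gamma}\le Ca\ell^{-\gamma}=C\eta,\qquad d_H(\cR_\omega,\cR_0)\le Ca .
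\label{eq:xi}
\end{equation}
Also $\xi_\omega(t_j)=0$ if $\omega_j=0$, and $|\xi_\omega(t_j)|\ge a/C$ otherwise.
The graphs are uniformly Lipschitz, so
\begin{equation}
d_H(\cR_\omega,\cR_{\omega'})\ge a/C\qquad\text{whenever }\omega_j=0\ne\omega'_j\text{ for some }j .
\label{eq:sep}
\end{equation}

{\bf Step 3: the assumptions.}
Let $|Z-1|\le\Delta$. The function $f_\omega/Z$ has ridge $\cR_\omega$.
We check that it satisfies (A2) and (R1-3) when $\eta$ is small and $L$ and $n$ are large.

Condition (A2) follows from \eqref{eq:small}.
So does (R1), because $\cR_\omega\oplus\delta\subset\cR_0\oplus2\delta$, where the inequalities are strict for $f_0$.
For (R2), note that $f_\omega/Z\to f_0$ in $C^2$, uniformly in $\omega$.
A point in the left side of (R2) therefore satisfies the two eigenvalue conditions of \eqref{eq:far} and has $|G^0|\le2G_*$.
It must lie in $\cR_0\oplus(\delta/4)\subset\cR_\omega\oplus(\delta/2)$.
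For (R3), at ridge points of $\Omega$ with $|t|\le3r/4$, we use translates of the parametrization
$t\mapsto x_0+Ut+V(\varphi_0+\xi_\omega)(t)$, together with \eqref{eq:xi}.
All other ridge points are at least a fixed distance from the perturbations, and there we use the graph parametrizations of $\cR_0$.

{\bf Step 4: the laws.}
We use the mixture method; see \cite[Chapter 2]{Tsybakov}.
Let $T=h^{-s/(q-1)}$ and let $\mathsf D_z$ be the point mass at $z$. On $\R^d\times\R$ define the measures
$$
Q_j=T^{-1}\Psi_j(x)\,dx\otimes\mathsf D_T,\qquad Q=f_0(x)\,dx\otimes\mathsf D_1+\sum_{j=1}^NQ_j .
$$
Let $P$ and $P_j$ be $Q$ and $Q-Q_j$, normalized to have mass one.
The normalizing constants are $Z=1+O(h^s)=1+o(\Delta)$.
The GDF of $P$ is $f_\omega/Z$ with $\omega=(1,\ldots,1)$, and that of $P_j$ has the $j$th entry replaced by $0$.
For each of these laws, $\E(|Y|^q\mid X=x)p(x)\le f_0+T^{q-1}\sum_j\Psi_j\le C$.
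Thus they all belong to $\cP(s,\gamma,q)$.

Let $R_j=dQ_j/dQ\in[0,1]$ and $m_j=\E_PR_j$, which is at most $1/2$ for large $n$.
The likelihood ratio is $L_j=dP_j/dP=(1-R_j)/(1-m_j)$. For $i\ne j$ we have $R_iR_j=0$, so
$$
0\le\E_PL_iL_j=\frac{1-m_i-m_j}{(1-m_i)(1-m_j)}\le1,\qquad \E_PL_j^2\le1+4\,\E_PR_j^2 .
$$
Furthermore,
$$
\E_PR_j^2\le\E_PR_j\le CT^{-1}h^s\,h^{d-k}\ell^k=C\Delta^\kappa .
$$
When $q=2$ we may take $T=1$ instead, so that $Y\equiv1$. Then $R_j\le\Psi_j/f_0$, and again
$\E_PR_j^2\le Ch^{2s}h^{d-k}\ell^k=C\Delta^\kappa$.
In either case the mixture $\bar P=N^{-1}\sum_jP_j^n$ satisfies
\begin{equation}
\chi^2(\bar P,P^n)=\frac1{N^2}\sum_{i,j}\left\{(\E_PL_iL_j)^n-1\right\}\le\frac{\exp(Cn\Delta^\kappa)-1}{N}.
\label{eq:chi}
\end{equation}

Take $\Delta^\kappa=c_0\rho_n$. Then $N\ge n^{k/(2\gamma\kappa)}$ for large $n$, so \eqref{eq:chi} tends to zero if $c_0$ is small.
By \eqref{eq:sep}, there is $c>0$ such that the ridge of $P$ is at distance at least $2c\rho_n^{1/\kappa}$ from the ridge of each $P_j$.
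Given an estimator, let $\mathcal E$ be the event that its distance from the ridge of $P$ is less than $c\rho_n^{1/\kappa}$.
Its error is at least $c\rho_n^{1/\kappa}$ on $\mathcal E^c$ under $P$, and on $\mathcal E$ under each $P_j$. Finally,
\begin{equation}
P^n(\mathcal E^c)+\bar P(\mathcal E)\ge1-\tfrac12\sqrt{\chi^2(\bar P,P^n)},
\label{eq:lecam}
\end{equation}
and the right side tends to one. $\Box$

\section{Proof for Theorem \ref{thm:adapt}}
\label{app:adapt}

{\sc Proof.}
We move the ridge with a wide perturbation and then move it back with a narrow one.
Keep the notation of Appendix \ref{app:lower}, with $\kappa=\kappa(s,\gamma,q)$ and now $\Delta^\kappa=c_0/n$.
Let $\Psi=\Psi_1$. Let $\Psi'$ be given by \eqref{eq:bump} with the same $a,\ell,t_1$ but with width $h'=\Delta^{1/(s'-2)}$.
Our hypotheses give $h\le h'\le\ell$. Define
$$
Q_1=T^{-1}\Psi(x)\,dx\otimes\mathsf D_T,\qquad Q=(f_0-\Psi')(x)\,dx\otimes\mathsf D_1+Q_1 .
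$$
The function $f_0-\Psi'$ is nonnegative for large $n$, since $f_0>0$ on $\K$.
Let $P$ and $P_1$ be the normalizations of $Q$ and $Q-Q_1$. The normalizing constants are again $1+o(\Delta)$.

Under $P_1$ we have $Y\equiv1$, and the GDF is proportional to $f_0-\Psi'$.
Steps 1--3, with $s'$ in place of $s$, show that $P_1\in\cP(s',\gamma,2)$ and that its ridge is at distance at least $a/C$ from $\cR_0$.

Under $P$ the GDF is proportional to $f_0-\Psi'+\Psi$.
This function satisfies \eqref{eq:small}, and it equals $f_0$ wherever $|y|<h/2$.
By the uniqueness in Step 2, its ridge is exactly $\cR_0$, which is $C^\infty$.
The checks in Steps 3 and 4 then give $P\in\cP(s,\gamma',q)$.

The computation leading to \eqref{eq:chi} applies with $N=1$ and gives $\chi^2(P_1^n,P^n)\le\exp(Cc_0)-1\le1$ for small $c_0$.
By \eqref{eq:lecam}, under one of the two laws any estimator has error at least $a/(2C)$ with probability at least $1/4$.
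Since $a=\eta(c_0/n)^{1/\kappa}$, the theorem follows. $\Box$

\end{document}
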